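# MIST: Keyless Secure Aggregation of Low-Rank Adapters from Shuffling and LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$r$ adapter for a $d\times d$ weight matrix takes $2rd$ numbers to upload, but standard secure aggregation of the exact updates takes $d^2$. The authors of the LEAN algorithm suggested that breaking adapters into anonymous rank-1 pairs might itself provide some privacy. We turn this idea into a secure aggregation protocol, MIST. Each participant rewrites its adapter as a random sum of rank-1 matrices over a finite field and sends them once through a shuffler. The server adds what it receives. There are no keys and no interaction, and the sum is exact for whichever participants arrive.

Assuming that low-noise learning parity with noise (LPN) is hard, we prove that an efficient server, colluding with any number of participants, learns only the sum of the honest adapters, provided at least $N_0$ participants are honest. For security parameter $\lambda$, dimension $d\ge\lambda^2$ and $O(\lambda)$-bit entries, the expected upload is $O(\lambda rd+\lambda^2d^2/N_0)$ words. Among schemes decoded by addition, this is optimal up to $\mathrm{poly}(\lambda)$ factors. The protocol extends to tensors of every fixed order. We also show that an unconditionally private version, with polynomially many participants and truly subquadratically many messages each, would yield a polynomial-space, truly subquadratic data structure for vector–matrix–vector queries.

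## 1 Introduction

In federated learning, *secure aggregation* [3] lets a server learn the sum of the participants' updates and nothing else. This paper studies secure aggregation for low-rank fine-tuning [2] in what Hu, Ding, Tang and Jermaine [1] call a weak federation. That setting places three demands on a protocol:

- **No coordination.** A participant may appear once and never return. It cannot be expected to agree on keys or to help with decryption.
- **Low-rank communication.** A participant can afford to send the factors of its adapter, but not their dense product.
- **Exactness.** Different participants learn unrelated factors. The server needs the sum of the products, which the sums of the factors do not determine.

The LEAN algorithm of [1] meets these demands without a privacy guarantee. Participants return their adapters as rank-1 *basis pairs*, and the model is obtained by summing a library of such pairs. Appendix D.3 of [1] suggests that separating and anonymizing the pairs may offer some privacy, and notes that the pairs still leak information. This raises the question we address: *can a shuffled library of rank-1 pairs reveal its sum and nothing else, while remaining cheap to upload?*

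We show that it can, under the low-noise LPN assumption. A participant masks each basis vector with a sparse combination of vectors from a public dictionary. The error this introduces is a short sum of new basis pairs, each with one side in the dictionary. These pairs are masked in turn, until only scalars remain, and the scalars are secret-shared. We call the method *Masked, Indexed, Shuffled Terms*, or MIST.

Our contributions are as follows. The positive results assume a shuffler, a public random matrix, low-noise LPN and the parameter range of Section 3.

- We give an exact, one-shot, keyless protocol with expected upload $O(\lambda rd)$ once $\lambda d/r$ participants are honest (Theorem 6.1). To our knowledge, no earlier keyless one-shot protocol tolerates collusion with an upload subquadratic in $d$ at this batch size.
- The same theorem covers tensors of any fixed order $k$. With $d^{k-1}$ honest participants, the $k$th moments of $d$-dimensional data cost each participant $d\cdot\mathrm{poly}(\lambda)$ words.
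- When a constant fraction of the participants is honest, we obtain upload $rd\cdot\mathrm{poly}(\lambda)$ for every batch size (Corollary 6.2). We also obtain computational differential privacy with a constant multiple of a trusted server's noise variance (Corollary 6.3).
- We prove unconditionally that a library decoded by addition needs about $d^2$ messages in total to be private (Theorem 4.1). We also give a barrier to removing the computational assumption (Theorem 4.2).

## 2 Related Work

Single-server secure aggregation [3, 4, 5] adds vectors, so its upload is proportional to the dense size of an update. FLoRA [6] aggregates adapters exactly but sees each participant's factors. Other methods make the update linear by freezing a factor [7] or by projecting it [8]. These no longer return the sum of arbitrary adapters. PREAMBLE [10] compresses the upload for block-sparse vectors using two non-colluding servers.

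The closest result is SecLoRA [9], which aggregates products of low-rank matrices exactly with linear communication. It is built on decentralized multi-client functional encryption, and therefore on secret keys held by the participants. MIST assumes an anonymous channel instead. It needs no keys or enrolled group, and it handles products of any fixed number of factors.

Secure summation from anonymity is due to Ishai, Kushilevitz, Ostrovsky and Sahai [11], and was sharpened in [12, 13]. We use their split-and-mix protocol for scalars. Gascón et al. [14] use decoding assumptions to shorten that protocol for long vectors, with upload still at least the vector length. Asi et al. [15] prove message lower bounds for statistically private summation of unstructured vectors. Additive randomized encodings [16] compute general functions in this model, but they transmit a garbled circuit for the whole function, and their collusion-resistant version uses obfuscation.

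Our masks come from the dual form of LPN [17, 18]. Pseudorandom correlation generators [19] exploit the fact that a tensor product of sparse noise vectors is sparse. Trapdoored matrices [20, 21] use related masks to speed up linear algebra. Poisson cover traffic is standard in shuffle privacy [22]. What we add is the recursive encoding, together with a proof that it can be simulated even though the server sees how often each dictionary index is used.

## 3 Background: LoRA, LEAN, Secure Aggregation

A rank-$r$ adapter is a sum of $r$ products $\mathbf b\mathbf a^T$. We round the factors to integers and work in $\mathbb F=\mathbb F_q$, for a prime $q$ large enough to prevent wraparound. We treat $d\times d$ matrices, since a rectangular matrix can be cut into square blocks. More generally, an input is a list of $r$ tensors $\mathbf x_1\otimes\cdots\otimes\mathbf x_k$ with $\mathbf x_i\in\mathbb F^d$, representing their sum. Adapters are the case $k=2$. A *word* is $O(\log(qd))$ bits.

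**The shuffle model.** Every participant runs the same randomized encoder and obtains a multiset of messages. A shuffler releases the multiset union for a batch, which we call the *library*. Each upload is delivered whole or not at all, independently of the sender's coins.

The server may collude with any number of participants, who may behave arbitrarily. The coalition sees only the honest library together with its own messages, so it suffices to simulate the honest library.

**Definition 3.1 (Privacy).** A scheme is *$(T,\delta)$-private for $N$ honest participants* if there is an efficient simulator for which every adversary of circuit size $T$ has distinguishing advantage at most $\delta$ in the following game. The adversary sees the public randomness and chooses $N$ inputs, with sum $Y$. It then receives either their library or the simulator's output. The simulator is given only the public randomness, $N$ and $Y$.

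**The hardness assumption.** Let $n=2d$ and $H=[I_d\mid P]\in\mathbb F^{d\times n}$, with $P$ uniform. The columns $\mathbf h_1,\dots,\mathbf h_n$ of $H$ form the *dictionary*.

**Definition 3.2 (Syndrome decoding).** Let $1\le t\le n$. Let each row of $E\in\mathbb F^{n\times\rho}$ independently be uniform with probability $t/(2n)$, and zero otherwise. The problem $\mathrm{SD}(d,t,\rho)$ is *$(T,\varepsilon)$-hard* if no circuit of size $T$ distinguishes $(H,HE)$ from $(H,U)$, with $U$ uniform, with advantage above $\varepsilon$. We write $\mathrm{SD}(d,t)$ when $\rho=1$.

The problem $\mathrm{SD}(d,t)$ is the dual form of LPN over $\mathbb F$ with $d$ unknowns, $2d$ samples and noise rate $\Theta(t/d)$.

We call the parameters *standard* if $t=\lambda$, $d\ge\lambda^2$, $\log q=O(\lambda)$, and $d$, $r$ and the batch size are polynomial in $\lambda$. The *low-noise LPN assumption* [17, 18] says that, for standard parameters, polynomial-size circuits have negligible advantage against $\mathrm{SD}(d,\lambda)$. The known attacks take time $2^{\Omega(\lambda)}$.

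## 4 LEAN's Shuffle Revisited

There are two obstacles to obtaining privacy from a shuffled library. Both theorems below are unconditional and are proved in Appendix C.

### 4.1 A Small Library Cannot Hide an Adapter

Call a scheme *additive* if each message has a publicly and efficiently computable tensor value, and each participant's values sum to its input. LEAN is additive. It remains additive if participants refactor their adapters or pad them with cancelling pairs. In any such scheme, the server can look for a suspected adapter in the linear span of the library.

**Theorem 4.1.** Consider an additive scheme with $N\ge2$ participants. Let $L$ be the expected library size when all inputs are zero. Let $X=\mathbf x_1\otimes\cdots\otimes\mathbf x_k$ have independent uniform factors. Given $X$, Gaussian elimination distinguishes the inputs $(X,-X,0,\dots,0)$ from $(0,\dots,0)$ with advantage at least
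$$(1-1/q)^k\,(1-L/d^k).$$
Over $\mathbb R$, with Gaussian factors, the bound is $1-L/d^k$.

The two input tuples have the same sum, so privacy requires $L\ge(1-o(1))d^k$. The vision experiments of [1] have $d^2=1{,}638{,}400$, while their libraries contain at most $12{,}800$ pairs.

### 4.2 Unconditional Privacy Would Need a New Data Structure

The next result allows arbitrary messages and an arbitrary decoder.

**Theorem 4.2.** Suppose a scheme encodes each matrix of rank at most one in $\mathbb F^{d\times d}$ by at most $m$ messages, and has the following properties.

1. For every number of participants, that number and the library always determine the sum.
2. For some $N\ge2$ and every rank-1 matrix $X$, the views on the $N$-tuples $(X,-X,0,\dots,0)$ and $(0,\dots,0)$ are within statistical distance $1/5$.

Then every $A\in\mathbb F^{d\times d}$ can be stored in $Nm+1$ cells of $O(\log(qm))$ bits, so that every query $\mathbf u^TA\mathbf v$ is answered exactly by reading at most $4m+1$ cells non-adaptively.

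To our knowledge, polynomial-space structures for this problem save only logarithmic factors over $d^2$ probes; see [23]. A scheme with $N=\mathrm{poly}(d)$ and $m=d^{2-\Omega(1)}$ would improve on them polynomially. We therefore aim for computational privacy.

## 5 Library-Based Secure Aggregation

### 5.1 A Simple Masking Approach

Given a pair $(\mathbf b,\mathbf a)$, choose sparse vectors $\mathbf e,\mathbf e'\in\mathbb F^n$. Put $\tilde{\mathbf b}=\mathbf b+H\mathbf e$ and $\tilde{\mathbf a}=\mathbf a+H\mathbf e'$. Then
$$\mathbf b\mathbf a^T=\tilde{\mathbf b}\tilde{\mathbf a}^T-\sum_j e_j\,\mathbf h_j\mathbf a^T-\sum_j e'_j\,\tilde{\mathbf b}\,\mathbf h_j^T .$$

The first pair looks random, and there are only about $2t$ corrections. They cannot be sent as they stand, because each reveals $\mathbf a$ or repeats $\tilde{\mathbf b}$. However, each has only one side outside the dictionary. We mask that side with fresh noise. The resulting corrections have the form $c\,\mathbf h_j\mathbf h_{j'}^T$, so each is described by two indices and a scalar. We split that scalar into additive shares.

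### 5.2 Covering the Dictionary

Two leaks remain. First, the server can count how often each index occurs, and these counts depend on the secret supports. Participants therefore add *dummy* terms of value zero. The dummies do not hide the counts with negligible error. We prove instead that decoding remains hard when the counts are known.

Second, the server learns the total coefficient $C_{jj'}$ of each $\mathbf h_j\mathbf h_{j'}^T$, although it needs only $HCH^T$. Participants therefore add random *null vectors*, drawn from $\ker H$, to rows and columns of $C$.

This cover traffic has size $d^2\,\mathrm{poly}(\lambda)$ per $N_0$ participants, which matches the scale required by Theorem 4.1. Each participant independently supplies a $1/N_0$ share of it.

### 5.3 Full MIST Algorithm

An *address* is a tuple $\alpha\in([n]\cup\{*\})^k$. Mode $i$ is *free* if $\alpha_i=*$. The *level* of $\alpha$ is its number of non-free modes. We write $\alpha[i\leftarrow j]$ for $\alpha$ with entry $i$ set to $j$.

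A *term* is an address together with a payload.

- Below level $k$, the payload has a vector $\mathbf x_i\in\mathbb F^d$ for each free mode. The term's *value* is the tensor product with $\mathbf x_i$ in each free mode and $\mathbf h_{\alpha_i}$ in each other mode. We scale such a term by scaling its first free vector.
- At level $k$, the payload is a scalar $c$, and the value is $c\,\mathbf h_{\alpha_1}\otimes\cdots\otimes\mathbf h_{\alpha_k}$.

Every message is a term. Inputs are terms of level zero.

**Algorithm 1: MIST**

*Public data:* $H$, the weight $t$, the honest threshold $N_0$, $\mu=8\lambda$, and $s=2\lambda+\lceil\log_2q\rceil$.

**function** encode(term with address $\alpha$)

1. If $\alpha$ has level $k$, split the payload into $s$ uniformly random additive shares. Send each share with address $\alpha$, and return.
2. For each free mode $i$, draw a *support* $\xi^i\in\{0,1\}^n$ with independent $\mathrm{Bernoulli}(t/n)$ entries. Let $e^i_j$ be independently uniform in $\mathbb F$ if $\xi^i_j=1$, and zero otherwise. Set $\tilde{\mathbf x}_i=\mathbf x_i+H\mathbf e^i$.
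3. Send the term with address $\alpha$ and payload $(\tilde{\mathbf x}_i)$.
4. For each free $i$ and each $j$ with $\xi^i_j=1$, form a *child* with address $\alpha[i\leftarrow j]$. It has $\tilde{\mathbf x}_{i'}$ in the free modes $i'<i$ and $\mathbf x_{i'}$ in the free modes $i'>i$, and it is scaled by $-e^i_j$. If no free mode remains, its payload is $-e^i_j$.
5. Encode every child, including those of value zero.

**function** checkIn(input)

1. Encode each of the $r$ input terms.
2. For each address of level $1,\dots,k$, encode $\mathrm{Poi}(\mu/N_0)$ dummy terms with that address and zero payload.
3. For each address $\alpha$ of level $k-1$, with free mode $i$, repeat the following $\mathrm{Poi}(\mu/N_0)$ times. Draw a uniform null vector $\mathbf w\in\ker H$, and encode the $n$ terms $(\alpha[i\leftarrow j],w_j)$.

**function** getSum(library)

1. Return the sum of the values of all messages.

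## 6 Guarantees

### 6.1 The Main Result

**Theorem 6.1.** Fix $k\ge2$. Let $1\le t\le n$ and $r,\lambda,N_0\ge1$.

**(a) Exactness.** The values of each participant's messages always sum to its input.

**(b) Cost.** A participant's expected upload, in words, is
$$O_k\!\left(r\,t^{k-1}(d+ts)+s\mu\,d^k/N_0\right).$$

**(c) Privacy.** Let $N\ge N_0$. There is a quantity $K$, polynomial in $N,r,d,\lambda$ and $\log q$, with the following property. If $\mathrm{SD}(d,t)$ is $(T+K,\varepsilon)$-hard, then MIST is $\big(T,K(\varepsilon+2^{-\lambda})\big)$-private for $N$ honest participants.

The proof is in Appendix A. For standard parameters, low-noise LPN gives negligible advantage, and the upload is
$$O_k\big(\lambda^{k-1}rd+\lambda^2d^k/N_0\big).$$

For matrices with $r\le d$ and $N_0\ge2$, both terms are necessary for additive schemes, up to $\mathrm{poly}(\lambda)$ factors. There are at least $q^{rd}$ matrices of rank at most $r$, so correctness requires $\Omega(rd\log q)$ bits on some input. Theorem 4.1 requires $\Omega(d^2/N_0)$ expected messages.

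### 6.2 Small Batches

The remaining results take $k=2$, standard parameters and low-noise LPN. They are proved in Appendix B.

A small batch has a low-rank sum. A decoder that does more than add can exploit this.

**Corollary 6.2.** Let $N_1\ge N_0$ be a public upper bound on the batch size. There is a one-shot keyless scheme, private whenever at least $N_0$ participants are honest, with expected upload
$$O\big(\lambda^2d\,(rN_1+\lambda^2)/N_0\big).$$
If all participants follow the protocol and their inputs are independent of the public randomness, it recovers the exact sum with probability at least $1-2^{1-\lambda}$.

When $N_0=\Omega(N_1)$, the upload is $rd\cdot\mathrm{poly}(\lambda)$ for every batch size.

### 6.3 Differential Privacy

Let $\mathrm{Sk}(v)$ be the difference of two independent $\mathrm{Poi}(v/2)$ variables. The Skellam mechanism [25], run by a trusted server, releases $Y+Z$, where $Z$ has independent $\mathrm{Sk}(\sigma^2)$ entries.

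**Corollary 6.3.** MIST can be modified, at the same asymptotic cost, so that both of the following hold.

1. If at least $N_0$ participants are honest, the coalition's view can be simulated from $Y+Z$ in place of $Y$.
2. For a batch of $N_1$ participants who follow the protocol, the server obtains, modulo $q$, their sum plus mean-zero noise of variance $2\sigma^2N_1/N_0$ per entry.

Against efficient adversaries, the protocol thus inherits the trusted server's privacy guarantee up to a negligible error. The noise is added to the dense update and is never multiplied by an adapter factor.

### 6.4 Sharing Supports Across Pairs

A stronger assumption removes the factor $\lambda$ from the leading term.

**Corollary 6.4.** If $\mathrm{SD}(d,t',r)$ is also hard for polynomial-size circuits, a variant of MIST is exact and private with expected upload $O\big((r+t')d+\lambda^2d^2/N_0\big)$.

This is the interleaved decoding problem [26], which is less studied than LPN. If it is hard for $t'=O(r+\lambda)$, the upload is $O(rd)$ words whenever $r\ge\lambda$ and $N_0\ge\lambda^2d/r$.

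## 7 Limitations

MIST needs a shuffler that hides senders and their individual traffic volumes, an honestly sampled dictionary, and $N_0$ honest participants in each batch. It does not stop a malicious participant from corrupting the sum.

The savings are asymptotic. Theorem 6.1 improves on a dense upload only when $rt\ll d$ and $N_0\gg s\mu$. These conditions fail at the experimental sizes of [1], and we report no experiments.

The trained pairs do not survive a private check-in. To continue LEAN, the server would factor the sum into fresh pairs. We make no claim about the effect of this on training.

Theorem 4.2 is a barrier. It does not prove that unconditional privacy at low cost is impossible.

## 8 Conclusion

Anonymous rank-1 pairs can implement secure aggregation. A library decoded by addition must contain about as many messages as the weight matrix has entries, but the participants can share this cost without coordinating. Under low-noise LPN, the rest of each upload is linear in the size of the adapter, up to a factor of the security parameter. Whether ordinary LPN suffices for a constant factor remains open.

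## A Proof of Security

### A.1 Notation

We process the terms of all $N$ honest participants level by level.

- $Y$ is the sum of their inputs.
- $c_\ell(\alpha)$ is the number of terms encoded with the level-$\ell$ address $\alpha$. The vector of these counts is $c_\ell$.
- $\mathcal L_\ell$ is the multiset of level-$\ell$ messages, and $\mathcal L_{<\ell}$ is the union over lower levels.
- $\mathrm{val}(\mathcal L)$ is the total value of a multiset $\mathcal L$.
- For an array $C\in\mathbb F^{[n]^k}$, we write $H^{\otimes k}C=\sum_\alpha C_\alpha\,\mathbf h_{\alpha_1}\otimes\cdots\otimes\mathbf h_{\alpha_k}$.

We use the Chernoff bounds
$$\Pr[\mathrm{Poi}(v)\le v/2]\le e^{-v/8},\qquad \Pr[\mathrm{Poi}(v)\ge2v]\le e^{-v/3}.$$
Circuits sample the distributions below to error $2^{-\lambda}$ per draw. These errors are absorbed in the final term $K2^{-\lambda}$.

### A.2 Masking Lemma

The first lemma shows that a mask stays pseudorandom when its support is observed through Poisson noise.

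**Lemma A.1.** Let $\xi\in\{0,1\}^n$ have independent $\mathrm{Bernoulli}(t/n)$ entries. Let row $j$ of $E\in\mathbb F^{n\times\rho}$ be independently uniform if $\xi_j=1$, and zero otherwise. Let $\pi$ be an independent vector of independent $\mathrm{Poi}(\mu)$ variables.

If a circuit distinguishes $(H,\xi+\pi,HE)$ from $(H,\xi+\pi,U)$ with advantage $\delta$, then a circuit with polynomial additive overhead solves $\mathrm{SD}(d,t,\rho)$ with advantage at least $\delta-n2^{-\lambda}$.

*Proof.* Put $\tau=t/n$ and $g=\xi+\pi$. For every integer $z\ge0$,
$$\Pr[\pi_j=z-1]=\frac z\mu\Pr[\pi_j=z].$$
Conditionally on $g$, the $\xi_j$ are therefore independent, with
$$p_j:=\Pr[\xi_j=1\mid g]=\frac{\tau g_j}{\tau g_j+(1-\tau)\mu}.$$

Call $g$ *good* if every $g_j\ge\mu/2$. This fails with probability at most $ne^{-\mu/8}\le n2^{-\lambda}$. For good $g$ we have $p_j\ge\tau/(2-\tau)\ge\tau/2$. Hence there is $p'_j\in[0,1]$ with
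$$(1-\tau/2)(1-p'_j)=1-p_j .$$

Given a challenge $(H,V)$, the reduction samples $g$ from its marginal law, and outputs $0$ if $g$ is not good. Otherwise it samples $E'$, whose $j$th row is independently uniform with probability $p'_j$ and zero otherwise. It runs the distinguisher on $(H,g,V+HE')$.

If $V$ is uniform, then $V+HE'$ is uniform and independent of $(H,g)$. Suppose instead that $V=HE_0$ as in Definition 3.2. A uniform row plus an independent row is uniform. So the rows of $E_0+E'$ are independent, and row $j$ is uniform with probability $p_j$ and zero otherwise. This is the law of $E$ given $g$.

The reduction is thus exact for every good $g$. The other values of $g$ contribute at most $n2^{-\lambda}$ to the advantage. ∎

### A.3 Scalar Lemmas

The next lemma is the split-and-mix bound of [11]. We include a proof for completeness.

**Lemma A.2.** Split each of $c\ge1$ scalars into $s$ uniformly random additive shares. The multiset of shares is within statistical distance $(c-1)2^{-\lambda}$ of the multiset of entries of a uniform vector in $\mathbb F^{cs}$ with the same total.

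*Proof.* The case $c=1$ is immediate. For $c=2$, call the scalars $v_1,v_2$ and put the shares in random order. Let $y$ be uniform on the hyperplane $\sum_jy_j=v_1+v_2$ in $\mathbb F^{2s}$, and let $B=\binom{2s}{s}$. Relative to the law of $y$, the shuffled shares have density
$$f(y)=\frac qB\sum_{|S|=s}\mathbf 1\Big[\sum_{j\in S}y_j=v_1\Big].$$

Each indicator has mean $1/q$. If $S'\notin\{S,S^c\}$, all four intersections of $S$ or $S^c$ with $S'$ or its complement are nonempty. The vectors $\mathbf 1_S,\mathbf 1_{S'},\mathbf 1$ are then linearly independent, so the two indicators are independent. It follows that
$$\mathrm{Var}\,f\le(q/B)^2\cdot 2B/q=2q/B.$$
Since $B\ge2^s$, the statistical distance is at most $\frac12\sqrt{2q/B}\le2^{-\lambda}$.

For $c>2$, use induction to replace the first $(c-1)s$ shares by a uniform vector with their total. Its first $(c-2)s$ entries are independent and uniform. Conditionally on them, its last $s$ entries are a uniform sharing of a fixed scalar. Apply the case $c=2$ to this sharing and the sharing of the last scalar. The result is a uniform vector with the required total, at an additional distance of at most $2^{-\lambda}$. ∎

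**Lemma A.3.** The map $H^{\otimes k}$ is onto. Suppose each level-$(k-1)$ address receives a fixed positive number of null vectors. Then their total contribution to the coefficient array is uniform on $\ker H^{\otimes k}$.

*Proof.* Write $\mathbb F^n=\ker H\oplus W$, so that $H$ maps $W$ bijectively onto $\mathbb F^d$. Then $(\mathbb F^n)^{\otimes k}=W^{\otimes k}\oplus V$, where $V$ is spanned by the products with at least one factor in $\ker H$. The map $H^{\otimes k}$ vanishes on $V$ and maps $W^{\otimes k}$ bijectively onto $(\mathbb F^d)^{\otimes k}$. It is therefore onto, with kernel $V$.

A null vector at $\alpha$ contributes a uniform element of a subspace $V_\alpha$. This subspace has $\ker H$ in the free mode and the standard basis vectors specified by $\alpha$ in the other modes. The subspaces $V_\alpha$ sum to $V$. A sum of independent uniform elements of subspaces is uniform on the sum of those subspaces. ∎

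### A.4 Proof of Theorem 6.1

**Exactness.** For a term below level $k$, telescoping over its free modes gives
$$\bigotimes_i\tilde{\mathbf x}_i-\bigotimes_i\mathbf x_i=\sum_i\sum_je^i_j\,\Big(\bigotimes_{i'<i}\tilde{\mathbf x}_{i'}\Big)\otimes\mathbf h_j\otimes\Big(\bigotimes_{i'>i}\mathbf x_{i'}\Big).$$
Here the fixed dictionary factors are suppressed. So a term's value is the value of its message plus the values of its children. Sharing preserves value at level $k$. Dummies have value zero, and so do the $n$ terms of a null vector taken together. This proves (a).

**Cost.** Let $m_\ell$ be a participant's expected number of level-$\ell$ terms. Then $m_0=r$ and
$$m_\ell\le kt\,m_{\ell-1}+(2^k+k)\,n^\ell\mu/N_0 .$$
Since $t\le n$, we get $m_\ell=O_k(rt^\ell+n^\ell\mu/N_0)$. A term costs $O(kd)$ words below level $k$, and $O(ks)$ words at level $k$. Summing over levels proves (b).

**The simulator.** We define procedures $\mathrm{Sim}_\ell(c_\ell,Z)$, where $Z$ is the value still to be accounted for. Each also knows $H$ and $N$.

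- $\mathrm{Sim}_k(c_k,Z)$ draws $C$ uniformly subject to $H^{\otimes k}C=Z$. For each $\alpha$ with $c_k(\alpha)>0$, it outputs $s\,c_k(\alpha)$ scalars with address $\alpha$, uniform subject to having total $C_\alpha$.
- For $\ell<k$, $\mathrm{Sim}_\ell(c_\ell,Z)$ outputs a multiset $\mathcal L$ with $c_\ell(\alpha)$ messages at each address $\alpha$, all with independent uniform payloads. It samples supports and cover counts as in the protocol, which determines $c_{\ell+1}$. It then runs $\mathrm{Sim}_{\ell+1}(c_{\ell+1},Z-\mathrm{val}(\mathcal L))$.

The simulator is $\mathrm{Sim}_0(Nr,Y)$.

For $0\le\ell\le k$, let $\mathcal G_\ell$ be the experiment that runs the real protocol on levels below $\ell$, computes $c_\ell$, and outputs
$$\mathcal L_{<\ell}\ \cup\ \mathrm{Sim}_\ell\big(c_\ell,\;Y-\mathrm{val}(\mathcal L_{<\ell})\big).$$
Thus $\mathcal G_0$ is the simulation. We compare the real library with $\mathcal G_k$, and then descend one level at a time.

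**Bounding the number of terms.** The total number of dummies and null vectors is Poisson, with mean at most $\Lambda=2(n+1)^k\mu N$. Each input term, dummy or null vector gives rise to at most $2(kn)^k$ terms. Put
$$M=2(kn)^k(Nr+2\Lambda).$$
There are more than $M$ terms with probability at most $e^{-\Lambda/3}\le2^{-\lambda}$.

The counts $(c_0,\dots,c_k)$ have the same law in every experiment. We make every experiment abort as soon as some level has more than $M$ terms. This rule depends only on the counts, and it changes the overall advantage by at most $2\cdot2^{-\lambda}$.

**From the real library to $\mathcal G_k$.** Condition on all randomness except the entries of the null vectors and the additive shares. This fixes $\mathcal L_{<k}$ and $c_k$.

Since $N\ge N_0$, every level-$(k-1)$ address has a null vector, except with probability at most $kn^{k-1}e^{-\mu}$. Assume this event holds. Then every $c_k(\alpha)$ is positive.

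Let $C_\alpha$ be the total payload of the level-$k$ terms with address $\alpha$. By exactness,
$$H^{\otimes k}C=Y-\mathrm{val}(\mathcal L_{<k}).$$
By Lemma A.3, $C$ is uniform among the solutions of this equation, as it is in $\mathrm{Sim}_k$. Now condition on the null vectors as well, and apply Lemma A.2 at each address. The real library and $\mathcal G_k$ are therefore within statistical distance $(kn^{k-1}+M)2^{-\lambda}$.

**From $\mathcal G_{\ell+1}$ to $\mathcal G_\ell$.** Experiment $\mathcal G_{\ell+1}$ never uses the payloads of the level-$(\ell+1)$ terms. Hence a level-$\ell$ mask affects it in only two ways: through $H\mathbf e$, which is added to one payload vector, and through its support $\xi$, which contributes to $c_{\ell+1}$.

There are at most $kM$ masks at level $\ell$. Order them before they are drawn. Replace their vectors $H\mathbf e$ by independent uniform vectors one at a time, keeping all supports in the counts. After the last replacement, all level-$\ell$ payloads are uniform and independent of the supports. The resulting experiment is exactly $\mathcal G_\ell$.

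Consider one replacement, for mode $i$ of a term with address $\alpha$. The support of this mask adds $\xi_j$ to $c_{\ell+1}(\alpha[i\leftarrow j])$ for each $j\in[n]$, and affects no other entry of $c_{\ell+1}$. The dummy counts at these $n$ distinct addresses are independent $\mathrm{Poi}(\mu N/N_0)$ variables. They are also independent of all lower levels. Since $N\ge N_0$, we may write them as $\pi_j+\pi'_j$, with independent
$$\pi_j\sim\mathrm{Poi}(\mu),\qquad\pi'_j\sim\mathrm{Poi}\big(\mu(N/N_0-1)\big).$$

The experiment depends on $(\xi,\mathbf e,\pi)$ only through $\xi+\pi$ and $H\mathbf e$. A reduction given $(H,\xi+\pi,\mathbf y)$ can therefore proceed as follows. It gives $H$ to the adversary and receives the inputs. It samples all other variables itself, uses $\mathbf y$ as this mask, and adds $\xi+\pi$ to the counts at the $n$ addresses. If the mask does not exist in that run, it ignores $\xi+\pi$ and $\mathbf y$ and samples all counts itself.

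The reduction produces one of the two adjacent experiments, according to whether $\mathbf y$ is $H\mathbf e$ or uniform. Its overhead is polynomial. By Lemma A.1, the adversary distinguishes the two experiments with advantage at most $\varepsilon+n2^{-\lambda}$.

**Conclusion.** There are $k$ levels, with at most $kM$ replacements each. The total advantage is at most
$$(2+kn^{k-1}+M)\,2^{-\lambda}+k^2M\,(\varepsilon+n2^{-\lambda}).$$
For fixed $k$, $M$ is polynomial in $N,r,d,\lambda$. Choosing a polynomial $K$ that dominates these coefficients, the sampling errors and the overhead proves (c). ∎

## B Proofs of the Corollaries

### B.1 Small Batches

Let $R=rN_1+\lambda^2$. If $R\ge d$, Theorem 6.1 already gives the bound. Otherwise we use the two-sided sketch of randomized linear algebra [24].

Let $\Omega,\Psi\in\mathbb F^{d\times R}$ be public and uniform. The participants aggregate $Y\Omega$ and $Y^T\Psi$. Cut these matrices into at most $4d/R$ blocks of size $R\times R$, padding with zeros. A participant's contribution to each block is a sum of $r$ pairs. Run MIST in dimension $R$ on each block, tagging the messages with the block number. Since $R\ge\lambda^2$, the cost is
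$$(4d/R)\cdot O(\lambda rR+\lambda^2R^2/N_0)=O(\lambda^2dR/N_0).$$
Every honest block sum is a known function of the honest sum. Privacy follows by replacing the blocks with their simulations one at a time.

For recovery, let $Y$ be the sum over the whole batch. Write $Y=UV^T$, where $U$ and $V$ have full column rank $\rho\le rN_1$. Each of $V^T\Omega$ and $U^T\Psi$ is a uniform $\rho\times R$ matrix. Each fails to have rank $\rho$ with probability at most $q^{\rho-R}\le2^{-\lambda}$.

Suppose both have rank $\rho$. The server computes $G=\Psi^TY\Omega$ and any $G^-$ with $GG^-G=G$. Cancelling the injective factor $\Psi^TU$ and the surjective factor $V^T\Omega$ gives $(V^T\Omega)G^-(\Psi^TU)=I$. Hence $Y=(Y\Omega)\,G^-(\Psi^TY)$. ∎

### B.2 Differential Privacy

For each $(i,j)\in[d]^2$, a participant encodes $\mathrm{Poi}(\mu/N_0)$ further terms with address $(i,j)$. Their payloads are independent $\mathrm{Sk}(2\sigma^2/\mu)$ variables. Since $H=[I\mid P]$, each such term changes only entry $(i,j)$ of the sum. The extra cost is $O(s\mu d^2/N_0)$. The noise variance per entry is $(\mu N_1/N_0)(2\sigma^2/\mu)$, as claimed.

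Let $\nu_{ij}$ count the honest noise terms at $(i,j)$, and let $Y'$ be the honest sum including their noise. Condition on these terms. In Section A.4 they only add the fixed vector $\nu$ to $c_2$ and a fixed array to $C$. With a polynomially larger $M$, that proof simulates the view from $(\nu,Y')$.

Except with probability $d^22^{-\lambda}$, every $\nu_{ij}\ge\mu/2$. Given $Y+Z$, the simulator samples $\nu$ and adds independent $\mathrm{Sk}(2\sigma^2\nu_{ij}/\mu-\sigma^2)$ noise to entry $(i,j)$. A sum of independent Skellam variables is Skellam, and the variances add. On this event the simulator obtains exactly the law of $(\nu,Y')$. ∎

### B.3 Shared Supports

At level zero, a participant draws one support of density $t'/n$ for each of the two modes. It uses these supports for all $r$ pairs, with independent noise values. It merges children with the same address by adding their payloads. This preserves exactness, because the value of a level-1 term is linear in its single payload vector. The rest of the algorithm is unchanged.

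The inputs now produce $2t'$ level-1 terms in expectation. The upload is
$$O\big(rd+t'(d+ts)+s\mu d^2/N_0\big),$$
which is the claimed bound because $ts=O(d)$.

In the privacy proof, $\mathrm{Sim}_0$ draws two supports per participant. In passing from $\mathcal G_1$ to $\mathcal G_0$, we replace the $r$ masks belonging to one participant and one mode together. They form a matrix $HE$, and their common support adds $\xi$ to $n$ distinct counts. Lemma A.1 applies with weight $t'$ and $\rho=r$. All other steps are unchanged. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

The test accepts if $X$ lies in the span of the values in the library. It always accepts on $(X,-X,0,\dots,0)$.

On the all-zero input, the library is independent of $X$. By Markov's inequality, it has fewer than $d^k$ messages with probability at least $1-L/d^k$. In that case, some nonzero linear functional on tensors vanishes on its span.

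This functional is a nonzero $k$-linear form in $\mathbf x_1,\dots,\mathbf x_k$. Substituting one uniform argument leaves a nonzero form with probability at least $1-1/q$. So the functional is nonzero at $X$ with probability at least $(1-1/q)^k$, and the test then rejects. Over $\mathbb R$, each Gaussian substitution leaves a nonzero form almost surely. ∎

### C.2 Proof of Theorem 4.2

**One library covers most queries.** As in the reconstruction attack of [15], we look for encodings inside the library. Say that a library *covers* $X$ if it contains a possible encoding of $X$ as a sub-multiset. The library of $(X,-X,0,\dots,0)$ always covers $X$. By property 2, the all-zero library covers any fixed $X$ of rank at most one with probability at least $4/5$.

By averaging, we can fix the public randomness and a library of at most $Nm$ messages that covers $\mathbf u\mathbf v^T$ for at least $4/5$ of all pairs $(\mathbf u,\mathbf v)$. Let $\mathcal U$ be its set of distinct messages.

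Given any query, write $\mathbf u=\mathbf u_1+\mathbf u_2$ and $\mathbf v=\mathbf v_1+\mathbf v_2$, with $\mathbf u_1,\mathbf v_1$ independent and uniform. Each of the four pairs $(\mathbf u_i,\mathbf v_j)$ is uniform. By a union bound, some choice makes all four products covered. Fix such a choice, and the four encodings, for every query.

**The decoder is linear on these encodings.** Let $\mathcal E$ be a possible encoding that uses only messages in $\mathcal U$. By property 1, it determines the matrix $X_{\mathcal E}$ that it encodes. Let $\chi_{\mathcal E}\in\mathbb Z^{\mathcal U}\times\mathbb Z$ be its multiplicity vector with a final coordinate $1$. Given $A$, define
$$\varphi(\chi_{\mathcal E})=\langle A,X_{\mathcal E}\rangle/q\ \in\ \mathbb R/\mathbb Z .$$

Take any integer relation among the $\chi_{\mathcal E}$, and move its negative terms to the other side. The two sides describe equal libraries with equal numbers of participants. By property 1, their input sums agree. Hence $\varphi$ extends to a homomorphism on the subgroup generated by the $\chi_{\mathcal E}$. Since $\mathbb R/\mathbb Z$ is divisible, $\varphi$ extends further to all of $\mathbb Z^{\mathcal U}\times\mathbb Z$.

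**The data structure.** Store the image under $\varphi$ of each unit vector, rounded to $w$ bits, where $w$ is the least integer with $2^w>(4m+4)q$. This uses at most $Nm+1$ cells.

For a query $(\mathbf u,\mathbf v)$, let $\chi$ be the sum of the vectors of its four encodings. Then $\chi$ does not depend on $A$, and $\varphi(\chi)=\mathbf u^TA\mathbf v/q$. The vector $\chi$ has at most $4m+1$ nonzero coordinates, and $\|\chi\|_1\le4m+4$.

Reading the corresponding cells gives $\varphi(\chi)$ with error at most $(4m+4)2^{-w-1}<1/(2q)$. Rounding to the nearest multiple of $1/q$ recovers $\mathbf u^TA\mathbf v$ exactly. ∎
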